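# Client-only Volume Estimation over a Network with Õ(d²/ε²) Bits per Edge at Every Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ clients in a connected network holds a convex set in $\mathbb R^d$, and the intersection lies between two known balls. We show that the clients can estimate its volume within a factor $1\pm\epsilon$ by sending $\tilde O(d^2/\epsilon^2)$ bits over each edge, using shared randomness and unrestricted local computation. The bound is polylogarithmic in $n$ and in the ratio of the radii. It includes all preprocessing, so a constant-factor estimate costs $\tilde O(d^2)$ bits. For two clients we prove a lower bound that matches up to logarithmic factors whenever $d\ge C\log(d/\epsilon)$. As a consequence, the normalizing constant of $\exp(-\sum_i f_i)$ on a ball, with $f_i$ convex, bounded and Lipschitz, costs $\tilde O((d+n)^2/\epsilon^2)$ bits per edge. The protocol uses a family of augmented distributions in which a sample with bias $s$ costs $\tilde O(d^2/s)$ bits.

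## 1 Introduction

In distributed Bayesian inference, client $i$ holds a potential $f_i$ and the posterior is proportional to $\exp(-\sum_i f_i)$. Yuan et al. proposed a client-only sampler for this problem. It replaces the posterior by an augmented distribution, whose step size trades bias against speed, and its analysis covers smooth and strongly convex potentials. They ask for more efficient augmented distributions and for a treatment of communication cost.

We study the communication cost of computing the normalizing constant, or evidence, which is needed to compare models. We assume neither smoothness nor strong convexity. The basic case is the volume of $K_1\cap\dots\cap K_n$, where client $i$ holds the convex set $K_i$.

A membership query at a point known to everyone costs $O(1)$ bits per edge, so oracle algorithms give protocols. The best such algorithms we know of use $\tilde O(d^3/\epsilon^2)$ queries after the body has been rounded. Annealing and rounding each consume about $d$ samples, and each sample costs about $d^2$ queries.

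Our protocol avoids this product because few of its samples need to be accurate. We construct augmented distributions indexed by a level $s\in[1,d]$, which bounds their bias in the logarithm of the normalizing constant. In suitable coordinates, a sample at level $s$ costs $\tilde O(d^2/s)$ bits. Comparing adjacent levels takes $\tilde O(s/\epsilon^2)$ samples, so every level costs $\tilde O(d^2/\epsilon^2)$. The coordinates are learned in the same way: level $s$ uses $\tilde O(s)$ samples to correct all but $s$ directions.

Our contributions are the following. All protocols use shared randomness and unrestricted local computation.

- We estimate the volume of an intersection of convex sets, given an inner and an outer ball, with $\tilde O(d^2/\epsilon^2)$ bits per edge for every $\epsilon\le1/2$ (Theorem 6.2).
- We estimate the evidence of $n$ bounded Lipschitz convex potentials on a ball with $\tilde O((d+n)^2/\epsilon^2)$ bits per edge (Corollary 6.3).
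- We show that two clients need $\Omega(d^2/(\epsilon^2\log^2(d/\epsilon)))$ bits for the volume when $d\ge C\log(d/\epsilon)$ (Theorem 6.4).

## 2 Related works

**Distributed sampling and estimation.** Yuan et al. and Liang et al. (2026) bound the iterations or rounds needed for one sample from a smooth, strongly log-concave target. Tsitsiklis & Luo (1987) minimize a sum of two convex functions with $\tilde O(d^2)$ bits. At constant accuracy, we obtain the same order for integration. Gopalan et al. (2025) study the communication needed to estimate expectations under independently held distributions.

**Volume computation.** Following Dyer et al. (1991), Cousins & Vempala (2018) obtained $\tilde O(d^3/\epsilon^2)$ membership queries for well-rounded bodies. For rounding, see Jia et al. (2021) and Liu et al. (2026). Vempala (2026) proves a nearly quadratic lower bound for membership queries, which does not apply to general protocols. Ge et al. (2020) use multilevel estimation for smooth targets.

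**Techniques.** We use the Hessian-free high-resolution dynamics of Li et al. (2022), studied further by Lv et al. (2026). We derive its convergence from a theorem of Mitra et al. (2026), through the oscillator-bath construction of Ford et al. (1965). Our simulation of this diffusion draws on path-space rejection (Beskos & Roberts, 2005), protocol compression (Barak et al., 2013) and precision sampling (Andoni et al., 2011). We also adapt randomized smoothing (Duchi et al., 2012), inscribed ellipsoids (Tarasov et al., 1988), annealing (Štefankovič et al., 2009) and bodies with random caps removed (Eldan, 2011).

## 3 Preliminaries

### 3.1 Problem setting

**Assumption 3.1.** Let $d\ge2$ and let $\mathbb B$ be the unit ball. Client $i$ knows a closed convex set $K_i\subseteq\mathbb R^d$, and $K=\bigcap_iK_i$ satisfies $\mathbb B\subseteq K\subseteq\varrho\mathbb B$ for a known $\varrho$. All clients know an affine function $u$ that varies by at most $d$ on $K$.

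The goal is to estimate $Z=\int_Ke^{-u}$ within a factor $1\pm\epsilon$, where $0<\epsilon\le1/2$. Taking $u=0$ gives the volume. We write $\pi=e^{-u}\mathbf 1_K/Z$.

Clients exchange bits with their neighbors in a connected graph. They share unlimited randomness, including Brownian paths. A quantity is *public* if every client knows it.

Put $\mathcal L=\log(nd\varrho/\epsilon)$. *Polynomial* means at most a fixed power of $nd\varrho/\epsilon$, and $\tilde O$ hides a fixed power of $\mathcal L$.

In a *summation*, each client supplies a number, and all learn the sum to a prescribed inverse-polynomial accuracy. Along a spanning tree this costs $O(\mathcal L)$ bits per edge, so it suffices to count summations. Our summands are polynomially bounded outside an event of arbitrarily small inverse-polynomial probability. Each sum is averaged, used with a stated tolerance, or compared with a continuous random threshold. Rounding therefore contributes only inverse-polynomial errors.

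### 3.2 Notation

The letter $C$ denotes universal constants, $G$ is a standard Gaussian vector, and $|v|_A^2=v^\top Av$. We write $\mathrm H$ for differential entropy and $\mathrm I$ for mutual information. The *gauge* of a convex set $A$ with $0$ in its interior is $\|v\|_A=\inf\{t>0:v\in tA\}$.

### 3.3 Sampling background

We use the Donsker–Varadhan inequality $\mathbf E_\rho f\le\mathrm{KL}(\rho\|\nu)+\log\mathbf E_\nu e^f$ and the following facts.

**Lemma 3.2.** *Let $X\sim\nu\propto e^{-V}$ on $\mathbb R^k$, with $V$ convex.*

*(a) $\mathbf EV\le\inf V+k$ and $\mathbf Ee^{(V-\inf V)/2}\le2^k$.*

*(b) Any seminorm satisfies $\Pr(\|X\|>t\,\mathbf E\|X\|)\le Ce^{-t/C}$. If $k=1$ and $X\ge0$, then $\mathbf EX^j\le j!\,(\mathbf EX)^j$.*

*(c) If $V$ is $R^{-2}$-strongly convex, then $\mathrm{Cov}\,X\preceq R^2I$ and $W_2^2(\rho,\nu)\le2R^2\,\mathrm{KL}(\rho\|\nu)$.*

*(d) Every density $\rho$ satisfies $\mathrm H(\rho)\le\mathrm H(\nu)+\mathrm{KL}(\rho\|\nu)+k\log4$.*

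*Proof.* Parts (a)–(c) are classical. For (d), normalize $\inf V=0$ and put $N=\int e^{-V}$. By (a), $\mathrm H(\rho)\le\frac12\mathbf E_\rho V+\log(2^kN)$. Substitute $\mathbf E_\rho V=\mathrm{KL}(\rho\|\nu)+\mathrm H(\rho)-\log N$ and use $\log N\le\mathrm H(\nu)$. ∎

**Theorem 3.3.** *Let $X$ be an isotropic log-concave vector.*

*(a) (Klartag & Lehec, 2025) In dimension $k$, its density is at most $C^k$.*

*(b) (Bizeul & Klartag, 2025, Theorem 1.5 and equation 10) In dimension $d$, every gauge satisfies $\mathbf E\|G\|/(C\log d)\le\mathbf E\|X\|\le C\log d\;\mathbf E\|G\|$.*

*(c) (Bizeul & Klartag, 2025, Proposition 2.3 and equation 44) In dimension $d$, let $X$ have compact support and let $\kappa=C\log^2d$. Then $\mathrm{Cov}(X\mid X+\sqrt\kappa\,G)\succeq I/2$ with probability at least $1-d^{-20}$.*

By (a), a log-concave vector in $\mathbb R^k$ has entropy at least $\frac12\log\det\mathrm{Cov}-Ck$. By two applications of (b), independent copies $X_r$ of a log-concave vector in $\mathbb R^d$ with mean $\bar x$ satisfy, for every gauge and every real vector $a$,

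$$\mathbf E\Big\|\sum_ra_r(X_r-\bar x)\Big\|\le C\log^2d\;|a|\;\mathbf E\|X_1-\bar x\|.\tag{1}$$

**Theorem 3.4** (Mitra et al., 2026, Theorem 2, one iteration, rescaled). *Let $\nu\propto e^{-V}$, where $V$ is convex and $C^2$ with Lipschitz gradient. Let $\rho$ have a positive density, a finite second moment and finite $\mathrm{KL}(\rho\|\nu)$. Run $\ddot z=-\nabla V(z)$ from $z_0\sim\rho$, with an independent standard Gaussian velocity, for a time uniform on $[0,T]$. The law $\rho'$ of the endpoint satisfies*

$$\mathrm{KL}(\rho'\|\nu)\le\tfrac89\,\mathrm{KL}(\rho\|\nu)+\frac{W_2^2(\rho,\nu)}{3T^2}.\tag{2}$$

## 4 Analysis of Sampling from an Augmented Distribution

**Definition 4.1.** A *frame* is a public pair $(c,\Sigma)$ with $\Sigma\succ0$ and $c+\Sigma^{1/2}\mathbb B\subseteq K$. It is *Gaussian* if also $\mathbf E\|\Sigma^{1/2}G\|_{K_i-c}\le1$ for every $i$.

In this section we fix a frame and use coordinates in which $\Sigma=I$. The functions $g_i(x)=\|x-c\|_{K_i-c}$ are then 1-Lipschitz, and $|\nabla u|\le d$. Put $g=\max_ig_i$, so that $K=\{g\le1\}$.

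For a level $s\in[1,d]$, set $\Lambda=1+\log(8nd)$, $h=s/(\Lambda d)$ and $\bar g_i(x)=\mathbf Eg_i(x+\sigma G)$. In a Gaussian frame we take $\sigma=h$. In a general frame we allow only $s=1$ and take $\sigma=h/\sqrt d$. In both cases $g_i\le\bar g_i\le g_i+h$.

We add one coordinate $\lambda$, a common dilation of all the sets, and define

$$P_s(x,\lambda)=\underbrace{\sum_{i=1}^n8dh\log\big(1+e^{(\bar g_i(x)-\lambda)/h}\big)}_{\Phi(x,\lambda)}+\underbrace{4d\sqrt{h^2+(\lambda-1)^2}}_{\psi(\lambda)}.$$

Client $i$ can evaluate the $i$-th term of $\Phi$. The function $P_s$ is convex, and in a Gaussian frame it is nondecreasing in $s$. The *augmented distribution* with level $s$, center $y$ and radius $R$ is $\nu\propto e^{-W}$, where $z=(x,\lambda)$, $\hat y=(y,2)$ and

$$W(z)=P_s(z)+u(x)+\frac{|z-\hat y|^2}{2R^2}.\tag{3}$$

We first bound its bias. Let $J_s=[1+\frac sd,\,1+\frac{s+1}d]$.

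**Lemma 4.2.** *We have $P_s\le13s$ on $K\times J_s$ and $P_s\le9d$ on $K\times\{2\}$. Everywhere, $P_s+u\ge\min_Ku$. If $w=0$ or $w=|x-c|^2/(2R^2)$, and $Z_w=\int_Ke^{-u-w}$, then*

$$\int e^{-P_s-u-w}\,dz\le\frac{Z_w}d,\qquad\int e^{d(g-1)_+}e^{-P_s-u-w}\,dz\le\frac{3Z_w}{2d}.\tag{4}$$

*Proof.* For $x\in K$ and $\lambda\ge1+s/d=1+\Lambda h$, we have $\Phi\le8ndh\,e^{1-\Lambda}\le1$. Together with the formula for $\psi$, this gives the first two bounds. Next,

$$P_s\ge8d(g-\lambda)_++4d|\lambda-1|\ge4d(g-1)_++4d\,|\lambda-\max(g,1)|.$$

Dilating a point of $K$ about $c$ by $t\ge1$ lowers $u$ by at most $d(t-1)$ and does not lower $w$. This gives $P_s+u\ge\min_Ku$, and also $\int_{g\le t}e^{-u-w}\le e^{2d(t-1)}Z_w$. For $b>2d$, it follows that

$$\int e^{-b(g-1)_+-u-w}\,dx=\int_1^\infty be^{-b(t-1)}\int_{g\le t}e^{-u-w}\,dx\,dt\le\frac{b\,Z_w}{b-2d}.$$

Integration over $\lambda$ contributes a factor $1/(2d)$. Take $b=4d$ and $b=3d$. ∎

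To sample from $\nu$, we use the dynamics

$$dz_t=(v_t-\mu\nabla W(z_t))\,dt+\sqrt{2\mu}\,dB_t,\qquad dv_t=-\nabla W(z_t)\,dt.\tag{5}$$

The momentum gives fast mixing, and the noise in the position makes the path cheap to communicate. The next two lemmas make this precise. They are proved in Appendices A.1 and A.2. We write $\langle f\rangle=\frac1T\int_0^T\mathbf Ef(z_t)\,dt$.

**Lemma 4.3.** *Let $W$ be smooth and strongly convex, with bounded derivatives of every order at least two. Start (5) from $z_0\sim\rho$ and an independent standard Gaussian $v_0$, where $\mathrm{KL}(\rho\|\nu)<\infty$. For all $\mu,T>0$:*

*(a) the law $\rho'$ of the position at a uniform time in $[0,T]$ satisfies (2);*

*(b) $\mathrm{KL}(\mathrm{Law}(z_t)\|\nu)\le\mathrm{KL}(\rho\|\nu)$ for all $t$;*

*(c) for every set $A$ of coordinates, $\langle|\nabla_AW|^2\rangle\le2\langle\Delta_AW\rangle+\mathrm{KL}(\rho\|\nu)/(\mu T)$.*

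**Lemma 4.4.** *Let $b=\sum_ib^i$, where $b^i_t(\omega)$ is a polynomially bounded, progressively measurable drift known to client $i$, on a time interval of length at most 1. Let $\mathbf P$ be the law of the solution of $d\omega=b\,dt+dB$. For any inverse-polynomial $\delta$, the clients can produce a public path whose law is within total variation $\delta$ of $\mathbf P$. The expected number of summations is $\tilde O(1+\mathbf E_{\mathbf P}\int|b_t|^2dt)$.*

---

**Algorithm 1** A sampler for the augmented distribution

**Input:** the potential $W$ and a public point $x_0\in K$

Step 1: Set $\mu=\min\{\sqrt h,R\}$, $T=4R$ and $\eta=\min\{R,1/(nd)\}$. Draw $z\sim N((x_0,2),\eta^2I)$.

**for** $O(\mathcal L)$ epochs **do**

&emsp;Step 2: Draw a standard Gaussian velocity and a uniform time in $[0,T]$.

&emsp;Step 3: Run (5) for that time, in windows of length $\mu$. Sum the velocity at the start of each window, and apply Lemma 4.4 within the window.

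**end for**

**Output:** the final position

---

**Theorem 4.5.** *Suppose that $R$ and $1/R$ are polynomial and that $|x_0-y|^2\le\tilde O(d)R^2$. Algorithm 1 samples from $\nu$ to any inverse-polynomial total variation error. The expected number of summations is*

$$\tilde O\big(d+R\,d^{3/2}/\sqrt s\big).$$

*In a Gaussian frame with $2s\le d$, the same holds when $P_s$ is replaced by $(1-t)P_s+tP_{2s}$, for $t\in[0,1]$.*

*Proof.* For the analysis, normalize $\min_Ku=0$. By Lemma 4.2, $W\ge|z-\hat y|^2/(2R^2)$ and $W(x_0,2)=\tilde O(d)$. Since $P_s+u$ is $Cnd$-Lipschitz, the initial KL divergence is $\tilde O(d)$. By Lemmas 4.3(a) and 3.2(c), each epoch multiplies the divergence by at most $\frac89+\frac1{24}<1$. Hence $O(\mathcal L)$ epochs suffice.

We next bound the gradient during an epoch. Lemma 3.2(a) gives $\mathbf E_\nu|z-\hat y|^2=\tilde O(d)R^2$. By Lemmas 4.3(b) and 3.2(c), the same bound holds along the process. The last term in Lemma 4.3(c) is $\tilde O(d/\mu^2)$.

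Put $D=-\partial_\lambda\Phi\ge0$. The function $\phi(t)=h\log(1+e^{t/h})$ satisfies $\phi''\le\phi'/h$. Therefore

$$|\nabla_x\Phi|\le D,\qquad\partial_\lambda^2\Phi\le D/h,\qquad|\psi'|\le4d,\qquad\psi''\le4d/h.\tag{6}$$

In a Gaussian frame, Gaussian integration by parts gives

$$h\,\Delta\bar g_i(x)=\mathbf E\big[G^\top\nabla g_i(x+hG)\big]\le\mathbf E\|G\|_{K_i-c}\le1,$$

and hence

$$\Delta W\le(3D+4d)/h+(d+1)/R^2.\tag{7}$$

Both (6) and (7) are preserved by mixing levels $s$ and $2s$.

We have $D=\psi'+(\lambda-2)/R^2-\partial_\lambda W$. Lemma 4.3(c) for the single coordinate $\lambda$ gives

$$\langle D^2\rangle\le Cd^2+C(\langle D\rangle+d)/h+\tilde O(d/\mu^2).$$

Since $1/h\le\Lambda d$, we obtain $\langle D^2\rangle=\tilde O(d^2+d/\mu^2)$. We claim that

$$\langle|\nabla W|^2\rangle=\tilde O(d/\mu^2).\tag{8}$$

If $s=1$, then $d^2\le d/\mu^2$, and (8) follows from (6). In a Gaussian frame, apply Lemma 4.3(c) to all coordinates and use (7). The resulting term $\langle D\rangle/h$ is $\tilde O(d/h+\sqrt d/(\mu h))=\tilde O(d/\mu^2)$.

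It remains to count summations. Assign the public terms of $W$ to client 1, so that $\nabla W$ and $v_t$ are sums of locally known vectors. At the start $a$ of a window, $d+1$ summations give a public $\hat v$ with $|\hat v-v_a|\le1$. Write $z_t=z_a+(t-a)\hat v+\sqrt{2\mu}\,\omega_t$. Then $\omega$ has drift

$$b_t=\frac1{\sqrt{2\mu}}\Big(v_a-\hat v-\int_a^t\nabla W(z_r)\,dr-\mu\nabla W(z_t)\Big).$$

Over the window, $\int|b_t|^2dt\le\frac32+3\mu\int|\nabla W(z_t)|^2dt$.

Stop if $|z_t-\hat y|$ exceeds a large polynomial. By (5), (8) and Markov's inequality, this has arbitrarily small inverse-polynomial probability. Before that time all local drifts are polynomially bounded, so Lemma 4.4 applies. Each call has polynomial expected cost whatever its history, so the simulation errors add a negligible expected cost. An epoch therefore costs

$$\tilde O\big(dT/\mu+\mu T\langle|\nabla W|^2\rangle\big)=\tilde O(dR/\mu),$$

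which is the stated bound. ∎

## 5 Analysis of Distributed Rounding

We want a Gaussian frame in which the covariance of $\pi$ has trace $\tilde O(d)$. We first obtain a few accurate samples, and then use them to guide many inexpensive ones.

### 5.1 A few accurate samples

A *wall* is an affine function $\ell\ge0$ on $K$, and $a$ denotes its gradient. Let $X\sim\pi$ have mean $\bar x$. A point $y\in K$ has *quality* $q\ge1$ if $\ell(\bar x)\le q\,\ell(y)$ for every wall. The origin has quality $1+\varrho$.

**Lemma 5.1.** *Given a public $y\in K$, the clients can find a frame $(c,Q/16)$ with $\tilde O(d^2)$ summations. If $y$ has quality $q$, then $\mathbf E|X-c|^2_{Q^{-1}}\le16dq$.*

*Proof.* Keep a public list of walls, starting with those of $[-\varrho,\varrho]^d$. Let $(c,Q)$ maximize $\det Q$ subject to

$$\ell(c)\ge|a|_Q\quad\text{and}\quad\ell(c)\ge\ell(y)/2\qquad\text{for every listed wall.}$$

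The pair $(y/2,I/4)$ is always feasible, and the constraints are convex in $(c,Q^{1/2})$. First-order optimality gives $\mathrm{tr}\,Q^{-1/2}\le2d$.

If some $K_i$ does not contain $c+\frac14Q^{1/2}\mathbb B$, one such client broadcasts a wall with $\ell(c)\le\frac12|a|_Q$, and the program is solved again. Since $Q^{1/2}\succeq I/(2d)$, inverse-polynomial precision suffices for this wall.

To bound the number of walls, use coordinates with $Q=I$. Let $(c',A^2)$ be the new optimum, with $A\succ0$, and put $e=(c'-c)/2$. At the midpoint $c+e$, the matrix $(I+A)^2/4$ is feasible for the old program, by the triangle inequality. So is $A+ee^\top$, because

$$\ell(c+e)^2=\ell(c)\ell(c')+(a^\top e)^2\ge a^\top Aa+(a^\top e)^2.$$

Thus $\det\frac{I+A}2\le1$ and $\det(A+ee^\top)\le1$.

If $A$ has an eigenvalue outside $(3/4,4/3)$, the first inequality gives $\det A\le48/49$. Otherwise the new wall forces $|c'-c|\ge1/4$, and the second inequality gives $\det A\le0.99$. Since $2^{-d}\le\det Q^{1/2}\le\varrho^d$ throughout, there are $O(d\mathcal L)$ new walls. Each costs $O(d)$ summations.

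For the final optimum, put $M=\mathbf E(X-c)(X-c)^\top$ and $c'=\frac12c+\frac14y+\frac14\bar x$. Every listed wall satisfies $\ell(c')\ge\ell(y)/2$. Lemma 3.2(b) and the bound $\ell(c)\ge\ell(\bar x)/(2q)$ give

$$a^\top Ma\le2\ell(\bar x)^2+\ell(c)^2\le16q\,\ell(c)\ell(c').$$

Hence the center $(1-t)c+tc'$ and the matrix $(1-t)^2Q+2t(1-t)M/(16q)$ are feasible for $t\in[0,1]$. Differentiating the log determinant at $t=0$ gives $\mathrm{tr}(Q^{-1}M)\le16dq$. ∎

**Proposition 5.2.** *There is a setup that uses $\tilde O(d^2)$ expected summations and succeeds with probability at least $0.99$. After a successful setup, for any inverse-polynomial $\delta\le1$, the clients can draw a public point of $K$ whose law is within total variation $\delta$ of $\pi$. Each draw takes $\tilde O(d^2/\delta)$ expected summations.*

*Proof.* In a frame from Lemma 5.1, let $w=|x-c|^2/(2R^2)$ with $R\ge1$, and let $\pi_w\propto\pi e^{-w}$. Sample (3) with level 1 and center $c$, and accept with probability

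$$\mathbf 1_{K\times J_1}\exp\big(P_1+(\lambda-2)^2/(2R^2)-14\big).$$

By Lemma 4.2 this is at most 1, and its mean is at least $e^{-14}$. The accepted $x$ has law $\pi_w$, and it costs $\tilde O(Rd^{3/2})$ summations.

Take $R^2=1024d$. Then $\mathrm{KL}(\pi\|\pi_w)\le\mathbf E_\pi w\le q/8$. Let $\bar x_w$ be the mean of $\pi_w$. For a nonzero wall, Lemma 3.2(b) gives $\mathbf E_{\pi_w}\exp(\ell/(2\ell(\bar x_w)))\le2$. The Donsker–Varadhan inequality yields

$$\ell(\bar x)\le2(\log2+q/8)\,\ell(\bar x_w).$$

Let $y'$ be the average of polylogarithmically many samples from $\pi_w$. By (1) and Markov's inequality, $\|y'-\bar x_w\|_{K-\bar x_w}\le1/2$ except with probability $1/(C\mathcal L)$. On this event, $\ell(y')\ge\ell(\bar x_w)/2$ for all walls at once. So $y'$ has quality $3+q/2$.

Starting from the origin, $O(\mathcal L)$ repetitions give quality 7. In the resulting frame, take $R^2=Cd/\delta^2$ and apply Pinsker's inequality. ∎

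### 5.2 A Gaussian frame

The next lemma shows that a noisy observation of $X$ leaves uncertainty in all its long directions. Its proof is in Appendix A.3.

**Lemma 5.3.** *Let $X$ be log-concave with compact support in $\mathbb R^d$. Let $\Pi$ project onto the eigenvectors of $\mathrm{Cov}\,X$ with eigenvalue at least $\theta$, and let $k\ge1$ be its rank. If $Y=X+\sqrt{\kappa\theta}\,G$, with $\kappa$ as in Theorem 3.3(c), then $\mathrm H(\Pi X\mid Y)\ge\frac k2\log\theta-Ck$.*

Set $A=C\kappa^2$ for a sufficiently large $C$, and $\Xi=A^2\log^2d$. Call $(c',S')$ *admissible* if $c'$ is interior to $K$ and $\mathbf E\|S'^{1/2}G\|_{K_i-c'}\le\Xi$ for all $i$. Each client can check its own condition.

Algorithm 2 keeps a list of at most $m$ admissible pairs, where $m$ is one more than its total number of steps. Let $c$ be the average of their centers and $S$ the sum of their matrices. For each listed center $c'$, we have $K_i-c\supseteq(K_i-c')/m$. Hence $\mathbf E\|S^{1/2}G\|_{K_i-c}\le m^2\Xi$. Every gauge satisfies $\max_{\mathbb B}\|\cdot\|\le3\,\mathbf E\|G\|$, so

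$$\big(c,\;S/(3m^2\Xi)^2\big)\tag{9}$$

is always a Gaussian frame.

---

**Algorithm 2** Multilevel rounding

Step 1: Run the setup of Proposition 5.2. Start the list with $(0,I/d)$.

**for** powers of two $s\le d$, in decreasing order, **repeat** $C\kappa^3\mathcal L^2$ times

&emsp;Step 2: Use coordinates with $S=I$. Set $\theta=d/s$ and $R^2=\kappa\theta$. Draw $X\sim\pi$ and set $Y=X+RG$.

&emsp;Step 3: Let $\nu_Y$ be the $x$-marginal of (3) in the frame (9), with level $s$, center $Y$ and radius $3m^2\Xi R$.

&emsp;Step 4: Draw $x_1,x_1',\dots,x_s,x_s'$ from $\nu_Y$. Set $\xi_r=(x_r-x_r')/\sqrt2$ and $S'=\frac1s\sum_r\xi_r\xi_r^\top$.

&emsp;Step 5: Let $\hat x$ be the average of $\lceil A^2\log^4d\rceil$ further draws. Set $c'=c+(\hat x-c)/(2A)$. Append $(c',S')$ if it is admissible.

**end for**

**Output:** the frame (9)

---

**Theorem 5.4.** *Under Assumption 3.1, Algorithm 2 uses $\tilde O(d^2)$ expected summations. With probability at least $0.9$, it returns a Gaussian frame $(c,\Sigma)$ with $\mathrm{tr}(\Sigma^{-1}\mathrm{Cov}\,\pi)=\tilde O(d)$.*

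*Proof.* Draw $X$ by Proposition 5.2 with $\delta=1/(100m)$. Draw from $\nu_Y$ by Theorem 4.5 with $x_0=X$. Its hypothesis holds unless $|G|^2>Cd\mathcal L$, in which case we abort. Each draw from $\nu_Y$ costs $\tilde O(d^2/s)$, so each step costs $\tilde O(d^2)$. After allowing failure probability $0.05$, we may treat all draws as exact and independent.

Let $\Gamma=\mathrm{Cov}\,\pi$, and let $\gamma_1\ge\dots\ge\gamma_d$ be the eigenvalues of $S^{-1}\Gamma$. They never increase. We show that $\gamma_s<d/s$ at the end of level $s$, with high probability. By induction, $\gamma_j<2d/j$ for all $j\ge2s$ during this level.

Consider a step at which $\gamma_s\ge\theta$. Let $\Pi$ project onto the eigenvectors with eigenvalue at least $\theta$. Its rank $k$ satisfies $s\le k<2s$. All expectations below are conditional on the previous steps.

**Comparison with the true posterior.** Let $\tilde\pi$ be the distribution defined by (3) with the term $|x-Y|^2$ removed. Then $\nu_Y$ is the posterior law of $x$ under the prior $\tilde\pi$, given the observation $Y$. By Lemma 4.2, the normalizing constant of $\tilde\pi$ lies in $[e^{-14s}Z/d,\,Z/d]$, and $\pi\otimes\mathrm{Unif}(J_s)\le e^{14s}\tilde\pi$.

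Let $\pi_Y$ be the true posterior. Let $p$ and $\tilde p$ be the laws of $Y$ under the two priors. The chain rule gives

$$\mathrm{KL}(p\|\tilde p)+\mathbf E\,\mathrm{KL}(\pi_Y\|\nu_Y)\le14s.\tag{10}$$

Write $\Gamma_Y=\mathrm{Cov}\,\nu_Y$. Since $\nu_Y$ is $R^{-2}$-strongly log-concave, $\Gamma_Y\preceq R^2I$. Lemmas 3.2(d) and 5.3, with (10), show that the expected entropy of the projection of $\nu_Y$ is at least $\frac k2\log\theta-Ck$. The Gaussian upper bound on entropy and Jensen's inequality then give

$$\mathbf E\,\mathrm{tr}(\Pi\Gamma_Y)\ge k\theta/C.\tag{11}$$

The best linear estimator of $X$ from $Y$ gives $\mathbf E\,\mathrm{tr}\,\mathrm{Cov}\,\pi_Y\le\sum_j\min(\gamma_j,R^2)\le CsR^2$. By Lemma 3.2(c) and (10),

$$\mathbf E\,\mathrm{tr}\,\Gamma_Y\le2\,\mathbf E\,\mathrm{tr}\,\mathrm{Cov}\,\pi_Y+2\,\mathbf EW_2^2(\pi_Y,\nu_Y)\le CsR^2.\tag{12}$$

**Admissibility.** By (4), $\mathbf E_{\tilde\pi}e^{d(g-1)_+}\le\frac32e^{14s}$. Apply the Donsker–Varadhan inequality to the joint law of $Y\sim p$ and $x\sim\nu_Y$, and use (10). This gives $\mathbf E\,\mathbf E_{\nu_Y}g\le30$. So $\mathbf E_{\nu_Y}g\le A$ except with probability $30/A$.

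Fix such a $Y$, and let $\bar x_Y$ be the mean of $\nu_Y$. Put $K'=\{g\le2A\}$, and let $\|\cdot\|$ be the gauge of $K'-\bar x_Y$. Convexity and $g(\bar x_Y)\le A$ give $\|x-\bar x_Y\|\le1+g(x)/A$, which has mean at most 2.

Given the samples, $S'^{1/2}G$ has the law of $s^{-1/2}\sum_rG_r\xi_r$. Hence (1) yields

$$\mathbf E\|S'^{1/2}G\|\le C\log^2d,\qquad\mathbf E\|\hat x-\bar x_Y\|\le C/A.$$

If $\|\hat x-\bar x_Y\|\le1/2$, then

$$K-c'=\frac{K'-\hat x}{2A}\supseteq\frac{K'-\bar x_Y}{4A}.$$

By Markov's inequality, the pair is admissible except with probability $C/A$.

**Progress.** Consider $\mathcal F(S)=\log\det(I+S^{-1}\Gamma/R^2)\ge0$, and put $M=S'(I+S')^{-1}$. In the current coordinates,

$$\mathcal F(I)-\mathcal F(I+S')=-\log\det\big(I-M\Gamma(R^2I+\Gamma)^{-1}\big)\ge\frac{\mathrm{tr}(\Pi M)}{1+\kappa}.$$

For $0<\beta\le1$, we have $M\succeq\beta S'-\beta^2S'^2$. By Lemma 3.2(b) and (12),

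$$\mathbf E\,\mathrm{tr}(\Pi S'^2)\le kR^4+\frac1s\,\mathbf E\big[|\xi_1|^2|\Pi\xi_1|^2\big]\le kR^4+\frac{CkR^2}s\,\mathbf E\,\mathrm{tr}\,\Gamma_Y\le CkR^4.$$

Take $\beta=\theta/(CR^4)$ and use (11). This gives $\mathbf E\,\mathrm{tr}(\Pi M)\ge k/(C\kappa^2)$. Since $0\le\mathrm{tr}(\Pi M)\le k$, discarding inadmissible pairs loses at most half of this bound, by the choice of $A$. Thus $\mathcal F$ falls by at least $s/(C\kappa^3)$ in expectation.

At the start of the level, $\gamma_1\le d\varrho^2$, and the induction hypothesis gives $\mathcal F\le Cs\mathcal L$. The expected number of steps with $\gamma_s\ge\theta$ is therefore $O(\kappa^3\mathcal L)$. By Markov's inequality and a union bound, all levels succeed except with probability $0.05$. At the end, $\gamma_j<2d/j$ for every $j$, so $\mathrm{tr}(S^{-1}\Gamma)=O(d\log d)$. ∎

## 6 Overall Communication Complexity

**Lemma 6.1.** *Let $W_t=W_0+tU$ with $U\ge0$, and let $Z_t=\int e^{-W_t}$. Suppose that $\log(Z_0/Z_1)\le q$ for a known $q\ge1$, and that $U$ has polynomial mean under $e^{-W_0}/Z_0$. For inverse-polynomial $\delta\le1$, one can estimate $\log(Z_0/Z_1)$ with root mean square error $\delta$. The estimate uses $\tilde O(q/\delta^2)$ independent samples from the distributions $e^{-W_t}/Z_t$, $t\in[0,1]$.*

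*Proof.* Let $f(t)$ be the mean of $U$ at parameter $t$. Then $\log(Z_0/Z_1)=\int_0^1f$ and $f'(t)=-\mathrm{Var}_tU$. In particular, $tf(t)\le q$. Omit an initial interval of inverse-polynomial length, and split the rest into $O(\mathcal L)$ intervals $[a,2a]$.

Divide each interval into $N$ equal cells. In each cell, choose a uniform $t$ and draw one sample. The sum of the values of $U$, multiplied by $a/N$, is unbiased for $\int_a^{2a}f$. Its variance is at most

$$\frac{a^2}{N^2}\Big(\frac Naf(a)+f(a)^2\Big)\le\frac qN+\frac{q^2}{N^2}.$$

Take $N=\tilde O(q/\delta^2)$. ∎

**Theorem 6.2.** *Under Assumption 3.1, with shared randomness and unrestricted local computation, the clients can estimate $Z$ within a factor $1\pm\epsilon$ with probability at least $2/3$. They send $\tilde O(d^2/\epsilon^2)$ bits over each edge.*

*Proof.* Work in the frame from Theorem 5.4, whose Jacobian is public. Draw $y\in K$ by Proposition 5.2, with a small constant error. By Markov's inequality and Lemma 3.2(b), there is a public $\tau=\tilde O(d)$ with $\tau\ge d$ such that, with conditional probability at least $0.99$,

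$$\mathbf E_\pi|X-y|^2\le\tau,\qquad\pi(|x-y|^2>\tau)\le\epsilon/10.$$

For each power of two $s\le d$, let $W^{(s)}$ be (3) with level $s$, center $y$ and $R^2=\tau/s$. Let $Z^{(s)}=\int e^{-W^{(s)}}$. Lemma 4.2 and Jensen's inequality give

$$e^{-15s}Z/d\le Z^{(s)}\le Z/d.$$

**Adjacent levels.** The difference $W^{(2s)}-W^{(s)}$ is nonnegative and has polynomial mean. One summation evaluates it. Apply Lemma 6.1 with $q=30s$ and $\delta=\epsilon/(C\mathcal L)$. By Theorem 4.5, each of the $\tilde O(s/\epsilon^2)$ samples costs $\tilde O(d^2/s)$.

**The largest level.** Keep $P_s$ fixed and shrink the radius to an inverse-polynomial $R_*$. Since $P_s+u$ is $Cnd$-Lipschitz, the resulting integral is within a factor $1\pm\epsilon/10$ of

$$(2\pi R_*^2)^{(d+1)/2}e^{-P_s(y,2)-u(y)}.$$

By Lemma 4.2, shrinking the radius changes the logarithm of the integral by $\tilde O(d)$. Lemma 6.1 therefore needs $\tilde O(d/\epsilon^2)$ samples, and each costs $\tilde O(d)$.

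**Level 1.** Put

$$\chi=\mathbf 1\{x\in K,\ \lambda\in J_1,\ |x-y|^2\le\tau\}\,e^{W^{(1)}-u}\le e^{14}.$$

Its mean at level 1 is $Z\,\pi(|x-y|^2\le\tau)/(dZ^{(1)})\ge1/2$. Thus $O(1/\epsilon^2)$ samples estimate this mean to relative error $\epsilon/10$. Each costs $\tilde O(d^2)$.

Multiplying these estimates gives $Z$. By Chebyshev's inequality, the constants can be chosen so that the estimation and simulation errors together cause failure with probability at most $0.1$. Abort if the cost exceeds ten times its expected bound. The total failure probability is below $1/3$. ∎

**Corollary 6.3.** *Let client $i$ hold a convex function $f_i$ that is $L$-Lipschitz and bounded by $L\ge1$ on $\mathbb B$. In the same model, the clients can estimate $\int_{\mathbb B}\exp(-\sum_if_i)$ within a factor $1\pm\epsilon$ with probability at least $2/3$. They send $(d+n)^2\epsilon^{-2}\,\mathrm{polylog}(ndL/\epsilon)$ bits over each edge.*

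*Proof.* Put $F=\sum_if_i$ and $r=1/(2nL)$. The center-of-gravity method finds a point within 1 of the minimum value using $\tilde O(d^2)$ summations (Tsitsiklis & Luo, 1987). Shrinking that point gives $x_1\in(1-r)\mathbb B$ with $F(x_1)\le\min_{\mathbb B}F+2$.

Let $d'=\lceil C(d+n+\log(1/\epsilon))\rceil$ and $u(x,t)=\sum_it_i$. Consider

$$K=\{(x,t):x\in\mathbb B,\ t_i\ge f_i(x)-f_i(x_1)\text{ for all }i,\ u\le d'-2\}.$$

Without the last constraint, $\int e^{-u}=e^{F(x_1)}\int_{\mathbb B}e^{-F}$. By Lemma 3.2(a), that constraint removes at most a fraction $\epsilon/10$ of the integral.

The body contains the ball of radius $r$ about $(x_1,1,\dots,1)$ and has polynomial diameter. The function $u$ varies by at most $d'$ on it. Take the product with a unit cube to reach dimension $d'$, translate and rescale, and apply Theorem 6.2. ∎

We now show that the bound for volumes is optimal up to logarithmic factors.

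**Theorem 6.4.** *Suppose $d\ge C\log(d/\epsilon)$. Consider two clients under Assumption 3.1, with $u=0$ and $\varrho=Cd$. Every protocol that estimates $Z$ within a factor $1\pm\epsilon$ with probability at least $2/3$ uses $\Omega\big(d^2/(\epsilon^2\log^2(d/\epsilon))\big)$ bits, even with shared randomness.*

*Proof.* Put $m=\lceil16\log(d/\epsilon)\rceil$, $k=\lfloor d/m\rfloor$ and $N=\lfloor k^2/\epsilon^2\rfloor$. The clients hold sets $A_1,A_2\subseteq[N]$. Deciding whether $|A_1\triangle A_2|$ is below $N/2-C\sqrt N$ or above $N/2+C\sqrt N$ needs $\Omega(N)$ bits. This holds for any fixed $C$ and any fixed error below $1/2$ (Chakrabarti & Regev, 2012).

Draw public independent uniform unit vectors $\theta_1,\dots,\theta_N\in\mathbb R^m$. Choose $t$ so that one coordinate of $\theta_1$ exceeds $t$ with probability $1/N$. Then $1/(C\sqrt m)\le t\le1/2$. Client $i$ removes the caps $\{x:\theta_j^\top x>t\}$, $j\in A_i$, from the unit ball of $\mathbb R^m$. Let $V$ be the fraction of the ball that neither client removes.

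Let $p(x)\le1/N$ be the probability that one cap contains $x$. A coordinate of $\theta_1$ has density proportional to $(1-v^2)^{(m-3)/2}$. So raising a threshold in $[0,1/2]$ by $1/m$ changes the tail probability by a bounded factor. Hence $p(x)\ge1/(CN)$ when $|x|\ge1-1/m$, which is a constant fraction of the ball.

With $j=|A_1\cup A_2|$ and $x$ uniform in the ball, $\mathbf EV=\mathbf E_x(1-p(x))^j$. This decreases by at least $1/(CN)$ whenever $j<N$ increases by one. Each cap has relative volume at most $1/N$, so the Efron–Stein inequality gives $\mathrm{Var}\,V\le1/N$.

Each client takes the $k$-fold product of its body, padded with a centered unit cube to dimension $d$. After rescaling, Assumption 3.1 holds. The volume of the intersection is a known multiple of $V^k$, so the protocol determines $V$ within $O(\epsilon/k)=O(N^{-1/2})$. By Chebyshev's inequality, it determines $j$ within $O(\sqrt N)$ with probability at least $0.6$. Exchanging $|A_1|$ and $|A_2|$ then determines $|A_1\triangle A_2|$ to the same order. ∎

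## 7 Conclusions

Given an inner and an outer ball, the two-client communication complexity of volume estimation is $\tilde\Theta(d^2/\epsilon^2)$ whenever $d\ge C\log(d/\epsilon)$. The upper bound holds per edge on every connected network.

Several questions remain. Our protocol can use as many rounds as summations, and we have not bounded its local running time. For sums of potentials, our bound is $\tilde O(d^2/\epsilon^2)$ only when $n=\tilde O(d)$. It would be useful to remove that dependence on $n$.

## References

- A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.
- B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. *SIAM J. Comput.*, 2013.
- A. Beskos, G. Roberts. Exact simulation of diffusions. *Ann. Appl. Probab.*, 2005.
- P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511, 2025.
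- A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.
- B. Cousins, S. Vempala. Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. *SIAM J. Comput.*, 2018.
- J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.
- M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*, 1991.
- R. Eldan. A polynomial number of random points does not determine the volume of a convex body. *Discrete Comput. Geom.*, 2011.
- G. Ford, M. Kac, P. Mazur. Statistical mechanics of assemblies of coupled oscillators. *J. Math. Phys.*, 1965.
- R. Ge, H. Lee, J. Lu. Estimating normalizing constants for log-concave distributions. STOC, 2020.
- P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.
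- H. Jia, A. Laddha, Y. T. Lee, S. Vempala. Reducing isotropy and volume to KLS. STOC, 2021.
- B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025.
- R. Li, H. Zha, M. Tao. Hessian-free high-resolution Nesterov acceleration for sampling. ICML, 2022.
- J. Liang, L. Wang, G. Lin, Q. Song. Breaking the $\sqrt d$ communication barrier in federated sampling with adaptive Hamiltonian Monte Carlo. arXiv:2611.11744, 2026.
- Y. P. Liu, R. Peng, A. Stepin, C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706, 2026.
- W. Lv, X. Wang, Y. Wang, L. Zhu. Improved analysis for Hessian-free high-resolution Monte Carlo sampling. arXiv:2608.25052, 2026.
- S. Mitra, V. Srinivasan, X. Wang, A. Wibisono. Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902, 2026.
- D. Štefankovič, S. Vempala, E. Vigoda. Adaptive simulated annealing. *J. ACM*, 2009.
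- S. Tarasov, L. Khachiyan, I. Erlikh. The method of inscribed ellipsoids. *Soviet Math. Dokl.*, 1988.
- J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.
- S. Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215, 2026.
- B. Yuan, J. Fan, J. Liang, Y. Chen. Client-only distributed Markov chain Monte Carlo sampling over a network. *Transactions on Machine Learning Research*.

## A Appendix

### A.1 Proof of Lemma 4.3

**Part (a).** We express (5) as a limit of Hamiltonian flows. By mixing $\rho$ with a vanishing proportion of $\nu$, we may assume that its density is positive.

Put $\omega_j=(2j-1)\pi/T$ and $\alpha^2=4\mu/T$. On variables $(q,\xi_1,\dots,\xi_k)$, consider the convex potential

$$W(z)+\frac12\sum_{j\le k}\omega_j^2|\xi_j|^2,\qquad z=q+\alpha\sum_{j\le k}\xi_j.$$

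Under its Gibbs distribution, $z\sim\nu$ and the $\xi_j\sim N(0,\omega_j^{-2}I)$ are independent. Initialize with the same law, except that $z\sim\rho$. The KL divergence equals $\mathrm{KL}(\rho\|\nu)$. Coupling the $\xi_j$ identically shows that the Wasserstein distance is at most $W_2(\rho,\nu)$. By Theorem 3.4 and data processing, the $z$-component $z^k$ of the flow satisfies (2).

Solving the oscillator equations gives

$$z^k_t=z_0+tv_0+\sqrt{2\mu}\,B^k_t-\int_0^t\big(t-r+\varphi_k(t-r)\big)\nabla W(z^k_r)\,dr,$$

where $v_0=\dot q(0)$ and

$$\varphi_k(t)=\frac{4\mu}\pi\sum_{j\le k}\frac{\sin\omega_jt}{2j-1},\qquad B^k_t=\sqrt{\frac2T}\sum_{j\le k}\int_0^t\big(G_j\cos\omega_jr-G_j'\sin\omega_jr\big)\,dr.$$

Here $G_j=\dot\xi_j(0)$ and $G_j'=\omega_j\xi_j(0)$ are independent standard Gaussians.

The functions $\sqrt{2/T}\cos\omega_jr$ and $\sqrt{2/T}\sin\omega_jr$ form an orthonormal basis of $L^2[0,T]$. Hence $B_t^k$ converges in mean square to a Brownian motion, uniformly in $t$. Also $\varphi_k\to\mu$ in $L^2[0,T]$, by the Fourier series of a square wave. The limiting equation is the integral form of (5).

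Since $\nabla W$ is Lipschitz, the Cauchy–Schwarz and Grönwall inequalities give $\sup_t\mathbf E|z_t^k-z_t|^2\to0$. Lower semicontinuity of KL divergence proves (a).

**Part (b).** The generator of (5) is the sum of a Hamiltonian generator and a Langevin generator in $z$. Both preserve $\nu\otimes N(0,I)$. Data processing proves (b).

**Part (c).** First suppose that $d\rho/d\nu$ is smooth, positive, and constant outside a compact set. Let $f_t$ be the density of $(z_t,v_t)$ relative to $\nu\otimes N(0,I)$. It evolves under the same generator with the Hamiltonian part reversed. It is therefore bounded above and below, and has bounded derivatives on $[0,T]$. Differentiating the relative entropy gives

$$\mu\int_0^T\mathbf E|\nabla_z\log f_t|^2\,dt\le\mathrm{KL}(\rho\|\nu).$$

Integration by parts gives

$$\mathbf E|\nabla_AW|^2=\mathbf E\Delta_AW+\mathbf E\big[\nabla_AW^\top\nabla_A\log f_t\big].$$

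Young's inequality now proves (c).

A general $\rho$ is a limit of such laws in total variation, with converging KL divergence. The inequality passes to the limit because $|\nabla_AW|^2\ge0$ and $\Delta_AW$ is bounded. ∎

### A.2 Proof of Lemma 4.4

We split the path into blocks with small energy $\int|b|^2$ and generate each block by rejection. The block must end at a stopping time that the clients can find with few summations.

Let $H=C\mathcal L$, with $C$ large enough for the required $\delta$, and put $\alpha=1/(5H)$. Divide time into polynomially many cells $I_1,\dots,I_N$, so that $e_k=\int_{I_k}|b|^2\le\alpha^2$ on every path.

**Blocks.** Take an independent Brownian motion $\omega'$ and independent uniforms $\zeta_k\in(0,1)$. Set

$$w_k=\zeta_k^{-1/2}\int_{I_k}b^\top d\omega'.$$

Each $w_k$ is a sum of locally known numbers. Call cell $k$ *marked* if $|w_k|\ge\alpha$. Given $\omega$, the marks are independent, with probabilities

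$$\mathbf E\min(1,e_kG^2/\alpha^2)\in\big[e_k/(2\alpha^2),\ e_k/\alpha^2\big].$$

A block ends at its first marked cell, or at the final time. This is a stopping time $\tau$. Under any law of $\omega$, the energy $\mathcal E$ of a block satisfies

$$\Pr\big(\mathcal E>\alpha^2(1+2t)\big)\le e^{-t},\qquad\mathbf E\,\mathcal E\le2\alpha^2.\tag{13}$$

Under $\mathbf P$, the expected number of blocks is at most $1+\alpha^{-2}\mathbf E\int|b|^2$.

**Generating a block.** Given the accepted past, propose a public Brownian continuation $\omega$ with fresh marks. Take a third Brownian motion $\omega''$. Two summations give

$$M=\int b^\top d\omega,\qquad M'=\int b^\top d\omega'',$$

where both integrals are over the block. Accept with probability $\frac12e^M\cos M'$, clipped to $[0,1]$. Otherwise make a fresh proposal.

Given the path and the marks, $M'\sim N(0,\mathcal E)$. The unclipped expression therefore has conditional mean $\frac12e^{M-\mathcal E/2}$. By Girsanov's theorem at $\tau$, this is half the density of the desired block.

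By (13) and the exponential martingale inequality, $|M|,|M'|\le1/2$ except with probability $Ce^{-H}$. No clipping occurs on that event. Moreover,

$$\mathbf Ee^{2M}\le(\mathbf Ee^{8\mathcal E})^{1/2}\le C.$$

By Cauchy–Schwarz, each accepted block has total variation error $O(e^{-H/2})$. Each proposal is accepted with probability at least $1/3$.

**Finding $\tau$.** Search a balanced binary tree on the remaining cells, depth first and from left to right. At a node $I$, use $O(H)$ summations of the form $\sum_{k\in I}G_kw_k$, with fresh public Gaussians. These estimate $(\sum_{k\in I}w_k^2)^{1/2}$ within a factor 2, up to rounding, except with probability $e^{-H}$. Open the node if the estimate is at least $\alpha/3$. At an opened leaf, test the mark directly, and stop if it is marked.

Suppose all estimates are correct. The search then finds $\tau$. At each depth it opens at most $1+C\alpha^{-2}\sum_kw_k^2$ nodes, where the sum runs over the unmarked cells of the block. For any real $a$,

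$$\mathbf E\big[a^2\zeta_k^{-1}\mathbf 1\{a^2<\alpha^2\zeta_k\}\big]=a^2\log_+(\alpha^2/a^2)\le a^2\log N+\alpha^2/N.$$

With (13), this bounds the expectation of that sum by $\alpha^2(1+2\log N)$. A proposal therefore costs $\tilde O(1)$ summations in expectation, whatever the past.

There are at most $N$ blocks, and each proposal costs at most $O(NH)$ summations. For $H$ large enough, all failures together contribute at most $\delta$ to the total variation error and $O(1)$ to the expected cost. ∎

### A.3 Proof of Lemma 5.3

Let $\Gamma=\mathrm{Cov}\,X$, with eigenvalues $\gamma_1\ge\dots\ge\gamma_d$, and let $\Pi^\perp=I-\Pi$. Given $\Pi X$, the two projections of $Y$ are independent. Hence

$$\mathrm H(\Pi X\mid Y)\ge\mathrm H(\Pi X)-\mathrm I(\Pi X;\Pi Y)-\mathrm I(\Pi X;\Pi^\perp Y).$$

By Theorem 3.3(a) and the Gaussian channel bound, the first two terms together are at least

$$\frac12\sum_{j\le k}\log\frac{\gamma_j\,\kappa\theta}{\gamma_j+\kappa\theta}-Ck\ge\frac k2\log\theta-Ck.$$

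Put $Y'=X+\sqrt\kappa\,\Gamma^{1/2}G'$. On the range of $\Pi^\perp$ we have $\Gamma\preceq\theta I$. So $\Pi^\perp Y$ can be generated from $Y'$ by adding independent noise, and it suffices to prove $\mathrm I(\Pi X;Y')\le Ck$.

For this we may take $X$ isotropic, and then $\mathrm H(\Pi X)\le Ck$. Outside an event of probability $d^{-20}$, parts (a) and (c) of Theorem 3.3 give $\mathrm H(\Pi X\mid Y'=y)\ge-Ck$.

For every $y$, Jensen's inequality bounds the density of $Y'$ below by $(2\pi\kappa)^{-d/2}e^{-(|y|^2+d)/(2\kappa)}$. Bayes' rule and Theorem 3.3(a) then give

$$\mathrm H(\Pi X\mid Y'=y)\ge-Ck-\frac{|y|^2+d}{2\kappa}.$$

The last term has $L^2$ norm $O(d)$. By Cauchy–Schwarz, its contribution on the exceptional event is $O(1)$. Therefore $\mathrm I(\Pi X;Y')\le Ck$. ∎
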